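# Limits of posterior averaging in Bayesian density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayes' estimator of a density is at least as accurate as a draw from the posterior. We study how much more accurate it can be, for i.i.d. data and $L^1$-loss. For every prior, its risk is at least half the posterior average of the approximation errors of any $K$ convex models, less a term of order $\sqrt{\log(K+1)/n}$. Under bounded likelihood ratios we prove a converse, using priors that depend on the true density and on $n$. We also characterize the sets from which consistency of the Bayes' estimator forces the posterior away. Finally, we consider random polygons with Dirichlet weights, at positive, non-uniform $C^3$ densities with zero slope at the endpoints. No prior on the number of bins gives a Bayes' estimator faster than $n^{-2/5}$, although a fixed-weight average of the same conditional estimators attains $n^{-3/7}$.

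## 1. Introduction

Rates for Bayesian density estimators are usually obtained in two steps. One shows that the posterior contracts, and then passes to its mean by convexity. The second step works in one direction only. A posterior may stay far from the truth while its draws err in different directions, so that their average is accurate.

The survey of Scricciolo (2014) contains a case in point. Its Theorem 1 shows that, under boundary and integrability conditions, a polygonally smoothed Dirichlet prior yields the rate $(n/\log n)^{-\beta/(2\beta+1)}$ for Hölder regularity $\beta\le2$, both for the posterior and for the Bayes' estimator. Its Proposition 3 states that the posterior misses the minimax rate $n^{-3/7}$ at certain $C^3$ densities, which is attributed to the structure of polygons. This leaves the Bayes' estimator undecided. It mixes polygons on different grids, and averaging over grids can cancel the leading bias, as it does for averaged shifted histograms (Scott, 1985).

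Three lines of work bear on the question:

- (a) lower bounds on the posterior contraction rate;
- (b) evaluations of the cumulative Kullback–Leibler risk;
- (c) studies of model averaging under misspecification.

Approach (a) is followed by Castillo (2008) and, for triangular mixtures, by McVinish et al. (2009). Rousseau and Szabó (2020) locate the posterior of the model index for general sieve priors, histograms included. Their Remark 4 expects the resulting excess bias to affect the posterior mean, and they confirm this in a regression model. For nested linear models the mean stays in the largest model used. Regular grids are not nested.

Approach (b) uses the chain rule for the marginal likelihood (Barron, 1998; van Erven et al., 2012). It does concern the Bayes' estimator, but it sums the risks of one prior over sample sizes. Moreover, a lower bound in Kullback–Leibler divergence does not imply one in $L^1$.

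Approach (c) shows that, among finitely many wrong models, the posterior tends to select one rather than combine them (Berk, 1966; Minka, 2000; Huggins and Miller, 2023). In rich non-convex models, on the other hand, the predictive density can outperform every element of the model (Grünwald and van Ommen, 2017).

We give a lower bound for the Bayes' estimator that holds at a single sample size, with no prior mass, smoothness or likelihood ratio condition. We know of no earlier bound of this generality.

Let $X^{(n)}=(X_1,\dots,X_n)$ be i.i.d. from $P_0$, with density $f_0$ relative to a σ-finite measure $\lambda$ on a countably generated sample space $\mathscr X$. Write $\mathbb E$ for expectation under $P_0$ and $\mathbb P_n$ for the empirical measure. A prior $\Pi$ is a Borel probability measure on the set $\mathscr F\subset L^1(\lambda)$ of all densities, with $f(x)$ chosen jointly measurable. So that the posterior is defined, we always require that $p_n=\int f^{\otimes n}\,\Pi(df)$ be positive $P_0^n$-almost surely for every $n$.

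Posterior averages are denoted by $\langle\cdot\rangle_n$, and the Bayes' estimator is $\hat f_n=\langle f\rangle_n$. With $h^2(f,g)=\int(\sqrt f-\sqrt g)^2d\lambda$, put
$$R_n=\mathbb E\|\hat f_n-f_0\|_1,\qquad D_n=\mathbb E\langle\|f-f_0\|_1\rangle_n,\qquad S_n=\mathbb E\langle h^2(f,f_0)\rangle_n .$$
Jensen's inequality gives $R_n\le D_n$.

**Definition 1.** For a nonempty Borel set $A\subset\mathscr F$, let $\mathscr R_n(A)$ be the infimum of $R_n$ over all priors with $\Pi(A)=1$.

The underlying idea is to compare two experiments. In the first, $f$ is drawn from the posterior given $n$ observations, and one more observation is drawn from $f$. In the second, all $n+1$ observations come from $f_0$, and $f$ is drawn from their posterior. The $L^1$-distance between the two joint laws is exactly $R_n$. The second law is symmetric in the observations, so $f$ can be correlated with the last one only as much as with the whole sample.

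Section 2 gives the general results and applies them to histograms and polygons. Section 3 contains some remarks, and proofs are deferred to the appendices. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$, on the number of bins or, unless it is fixed, on its prior.

## 2. Posterior averaging over convex models

The main inequality reverses Jensen's, with a remainder that depends only on the number of convex sets involved.

**Theorem 1.** *Let $C_1,\dots,C_K$ be nonempty closed convex subsets of $\mathscr F$, at $L^1$-distances $d_1,\dots,d_K$ from $f_0$. Let $d(f)=\max\{d_j:f\in C_j\}$, with $d(f)=0$ outside their union. For every prior and every $n\ge1$,*
$$\mathbb E\langle d\rangle_n\le R_n+\min\{R_n,\,10S_n\}+\sqrt{\frac{2\log(K+1)}n}. \tag{1}$$

The sets may be infinite-dimensional, and $f_0$ may lie in the convex hull of their union. When $S_n$ is negligible, the coefficient of $R_n$ is one.

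Balls are convex. Hence, if the support of the prior is covered by $K$ balls of radius $\epsilon$,
$$R_n\le D_n\le 2R_n+2\epsilon+\sqrt{2\log(K+1)/n}.$$
For a prior supported by a set satisfying the entropy condition of Ghosal et al. (2000), convergence of the Bayes' estimator can therefore replace the prior mass condition. For instance, every prior on a Hölder ball of order $\beta$ on $[0,1]$ satisfies $D_n\le2R_n+O(n^{-\beta/(2\beta+1)})$.

We next ask whether a small convex cover is the only obstacle to a gain by averaging.

**Definition 2.** The *convex entropy* of a nonempty Borel set $A$ at distance $\delta>0$ is
$$\mathscr H(\delta,A)=-\log\,\inf_\mu\,\sup_C\,\mu(C)\in[0,\infty],$$
where $\mu$ ranges over probability measures on $A$, and $C$ over closed convex sets at $L^1$-distance at least $\delta$ from $f_0$.

If $K$ such sets cover $A$, then $\mathscr H(\delta,A)\le\log K$. This is a fractional relative of the covering numbers for testing of Kleijn and van der Vaart (2006).

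**Theorem 2.** *Write $\mathscr H=\mathscr H(\delta,A)$.*

*(i) If $n\delta^2\ge32(\mathscr H+2)$, then $\mathscr R_n(A)\ge\delta/4$.*

*(ii) Suppose that every $f\in A$ satisfies*
$$|\log(f/f_0)|\le\tau\quad P_0\text{-a.s.},\qquad P_0\log^2(f/f_0)\le\sigma^2. \tag{2}$$
*Then $\mathscr R_n(A)\le\delta+2\sigma\,(e^{4\tau}n\sigma^2+1)/\mathscr H$.*

**Corollary 1.** *Let $A_n$ satisfy (2) with a fixed $\tau$ and with $\sigma=\sigma_n$, where $n\sigma_n^2\to\infty$. Then $\mathscr R_{Ln}(A_n)=o(\sigma_n)$ for every integer $L\ge1$ if and only if*
$$\mathscr H(\eta\sigma_n,A_n)/(n\sigma_n^2)\to\infty\qquad\text{for every }\eta>0.$$

Suppose that all elements of $A_n$ are at $L^1$-distance of order $\sigma_n$ from $f_0$. The corollary then says, up to constant factors in the sample size, exactly when some prior has a Bayes' estimator of smaller order of error than all its draws.

For consistency there is a characterization without condition (2).

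**Theorem 3.** *Let $A$ be a nonempty Borel set, and consider priors that do not depend on $n$. The following are equivalent.*

*(i) For some $m$ there is a test $\varphi:\mathscr X^m\to[0,1]$ with $\inf_{f\in A}P_f^m\varphi>P_0^m\varphi$.*

*(ii) Every prior with $R_n\to0$ satisfies $\mathbb E\,\Pi(A\mid X^{(n)})\to0$.*

*(iii) No prior with $\Pi(A)=1$ satisfies $R_n\to0$.*

Thus consistency of the Bayes' estimator can replace Kullback–Leibler support in the in-probability form of the theorem of Schwartz (1965), and the testing condition is then necessary.

For an illustration, let $f_0$ be uniform and let $A$ consist of the regular histograms with values in $\{0,2\}$, as in Barron et al. (1999). Choose independently, in each consecutive pair of bins, which one has height 2. The mean of $f^{\otimes m}$ equals one unless two points share a pair, so (i) fails. Some prior therefore has a consistent Bayes' estimator although every draw is at distance one from the truth.

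**Example 1** (*Histograms and polygons with Dirichlet weights*). Divide $[0,1]$ into $k$ equal bins with midpoints $c_j=(j-\frac12)/k$. We treat histograms ($r=1$) and polygons ($r=2$) together.

For $r=1$, let $T_j$ be $k$ times the indicator of the $j$th bin. For $r=2$, let $T_j(x)=k(1-k|x-c_j|)_+$, except that $T_1=k$ on $[0,c_1]$ and $T_k=k$ on $[c_k,1]$. Each $T_j$ is a density. Write $f_w=\sum_jw_jT_j$, and let $\mathscr F_k$ be the set of the $f_w$ with $w$ in the simplex.

Following Scricciolo (2007), draw $k$ from a distribution $\rho$, and then $w$ from $\mathrm{Dir}(\alpha_1,\dots,\alpha_k)$. Here $\alpha_j$ is the mass of the $j$th bin under a fixed measure $\alpha$ with a continuous positive density. The Bayes' estimator is $\hat f_n=\sum_k\pi_k\hat f_{n,k}$, where $\pi_k=\Pi(k\mid X^{(n)})$ and $\hat f_{n,k}$ is the posterior mean given $k$.

Let $\mathscr S_r$ be the class of positive, non-uniform densities on $[0,1]$ with Lipschitz $r$th derivative and, when $r=2$, with $f_0'(0)=f_0'(1)=0$. All densities in Proposition 3 of Scricciolo (2014) belong to $\mathscr S_2$.

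**Theorem 4.** *Let $r\in\{1,2\}$ and $f_0\in\mathscr S_r$.*

*(i) With the infimum taken over all distributions $\rho$ on $\mathbb N$,*
$$\liminf_{n\to\infty}\;n^{r/(2r+1)}\inf_\rho R_n>0 .$$

*(ii) If $\rho$ is fixed and $B_1e^{-\beta_1k\log k}\le\rho(k)\le B_2e^{-\beta_2k}$ for positive constants $B_1,B_2,\beta_1,\beta_2$, then*
$$R_n\asymp(n/\log n)^{-r/(2r+1)}\qquad\text{and}\qquad R_n/D_n\to1 .$$

In (i), $\rho$ may depend on $n$ and on $f_0$, and no tail condition is imposed. Part (ii) shows that the risk bounds in Proposition 1 and Theorem 1 of Scricciolo (2014), at $\beta=1$ and $\beta=2$ respectively, are attained at every density in $\mathscr S_r$, logarithm included.

The conditional estimators themselves can exploit a third derivative.

**Proposition 1.** *Let $r=2$, $f_0\in\mathscr S_2$, $K=\lceil n^{1/7}\rceil$, and let $\rho_K(k)\propto k^2(K-|k-2K|)_+$ be normalized to sum to one. Then*
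$$\mathbb E\Big\|\sum_k\rho_K(k)\hat f_{n,k}-f_0\Big\|_1\lesssim n^{-3/7}.$$

Fixed weights thus reach the minimax rate for regularity three. Posterior weights lose a power of $n$, whatever the prior $\rho$ from which they come.

**Example 2** (*Arbitrary priors on regular grids*). Drop the Dirichlet assumption and allow any prior on $A_K=\bigcup_{k\le K}\mathscr F_k$. Theorems 1 and 2 identify the sample size at which averaging stops improving the order of the error.

**Proposition 2.** *Let $r\in\{1,2\}$ and $f_0\in\mathscr S_r$. There are $c,C>0$ such that $\mathscr R_n(A_K)\ge cK^{-r}$ whenever $n\ge CK^{2r}\log(K+1)$. If instead $K\to\infty$ and $n=o(K^{2r}\log K)$, then $\mathscr R_n(A_K)=o(K^{-r})$.*

In particular, the order $\sqrt{\log K/n}$ of the remainder in (1) cannot be improved, even for regular polygons.

## 3. Final remarks

The lower bounds carry over to stronger losses. For example, $\chi^2(f_0\|f)\ge\|f_0-f\|_1^2$. Under the assumptions of Theorem 4(ii), the polygon Bayes' estimator therefore has $\chi^2$-risk at least of order $(n/\log n)^{-4/5}$. It is strictly slower than the smooth Barron-type estimator with the number of bins chosen as in Proposition 4 of Scricciolo (2014).

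The positive results have a narrower scope. The priors constructed for Theorem 2(ii) and Proposition 2 depend on $f_0$ and $n$, and the one for Theorem 3 depends on $f_0$. They establish sharpness and are not statistical procedures. The estimator in Proposition 1 is a procedure, but it is tuned to regularity three.

Corollary 1 determines when averaging can improve the order of the error. It does not determine the size of the best improvement in a general model.

## Appendix A. Proof of Theorem 1

Fix $l$. For $j\le l$, let $Q_j$ be the following law on $\mathscr X^l\times\mathscr F$. The first $j$ observations come from $f_0$, then $f$ is drawn from their posterior, and the remaining observations are i.i.d. from $f$.

**Lemma 1.** *For $j<l$, $\|Q_j-Q_{j+1}\|_1=R_j$.*

*Proof.* The density of $Q_j$ relative to $\lambda^l\otimes\Pi$ is $(f_0^{\otimes j}/p_j)f^{\otimes l}$, with $0/0=0$. Integrating out $x_{j+2},\dots,x_l$ and $f$, the distance equals
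$$\int\Big|\frac{f_0^{\otimes j}}{p_j}-\frac{f_0^{\otimes(j+1)}}{p_{j+1}}\Big|\,p_{j+1}\,d\lambda^{j+1}=\int f_0^{\otimes j}\,\Big|\frac{p_{j+1}}{p_j}-f_0(x_{j+1})\Big|\,d\lambda^{j+1}=R_j.\qquad\square$$

By the Hahn–Banach theorem there are functions $g_j$ with $|g_j|\le1$ and
$$\int g_j(f-f_0)\,d\lambda\ge d_j\qquad\text{for all }f\in C_j. \tag{3}$$
Let $g_f=g_j$ for the first index $j$ such that $f\in C_j$ and $d_j=d(f)$. Outside the union, let $g_f=g_0=0$. Put $c_f=P_0g_f$ and take $l=n+1$.

By (3), the integral of $g_f(x_{n+1})-c_f$ under $Q_n$ is at least $\mathbb E\langle d\rangle_n$. Under $Q_{n+1}$ the observations are exchangeable given $f$, so the integral equals
$$\mathbb E\langle(\mathbb P_{n+1}-P_0)g_f\rangle_{n+1}\le\mathbb E\max_{0\le j\le K}(\mathbb P_{n+1}-P_0)g_j\le\sqrt{2\log(K+1)/n},$$
by the maximal inequality for sub-Gaussian variables. This use of exchangeability is the leave-one-out device of stability theory (Bousquet and Elisseeff, 2002; for posteriors, Watanabe, 2010).

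By Lemma 1, the two integrals of $g_f(x_{n+1})$ differ by at most $R_n$, and so do those of $c_f$. It remains to bound the latter difference by $10S_n$. By Bayes' formula and $\int\langle c_f(f-\hat f_n)\rangle_n\,d\lambda=0$, it equals
$$\mathbb E\big[\langle c_f\rangle_{n+1}-\langle c_f\rangle_n\big]=\mathbb E\int_{\{\hat f_n>0\}}\frac{\langle c_f(f-\hat f_n)\rangle_n}{\hat f_n}\,(f_0-\hat f_n)\,d\lambda .$$
Define pointwise $z=\langle(\sqrt f-\sqrt{f_0})^2\rangle_n^{1/2}$. Minkowski's inequality gives $|\hat f_n^{1/2}-f_0^{1/2}|\le z$. Together with the Cauchy–Schwarz inequality, this yields
$$\langle|f-\hat f_n|\rangle_n\le\min\{2\hat f_n,\ 4z\hat f_n^{1/2}\},\qquad|f_0-\hat f_n|\le2z\hat f_n^{1/2}+z^2 .$$
The integrand is therefore at most $8z^2+2z^2$ in absolute value, and $\mathbb E\int z^2d\lambda=S_n$. $\square$

## Appendix B. Proofs of Theorem 2 and Corollary 1

*Part (i).* We use the greedy covering argument of Lovász (1975). Fix a prior on $A$, and let $\nu=\mathbb E\,\Pi(\cdot\mid X^{(n)})$.

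Apply Definition 2 to $\nu$ conditioned on the part of $A$ not yet covered. It gives a closed convex set, at distance at least $\delta$, that covers at least a fraction $e^{-\mathscr H}/2$ of the remaining mass. After at most $K=\lceil3e^{\mathscr H}\rceil$ steps, the uncovered mass is at most $e^{-3/2}<1/4$. Since $K+1\le e^{\mathscr H+2}$, Theorem 1 gives
$$\tfrac34\delta\le2R_n+\sqrt{2(\mathscr H+2)/n}\le2R_n+\tfrac14\delta .$$

*Part (ii).* We may assume $\mathscr H>0$. Fix $0<t<\mathscr H$, and choose $\mu$ on $A$ with $\mu(C)\le e^{-t}$ for every $C$ in Definition 2. Take the prior
$$\Pi(df)\propto\exp\{nP_0\log(f_0/f)\}\,\mu(df).$$
Put $\ell_f=\log(f/f_0)-P_0\log(f/f_0)$, so that $P_0\ell_f=0$, $|\ell_f|\le2\tau$ and $P_0\ell_f^2\le\sigma^2$. The posterior has density $Z^{-1}\exp\sum_i\ell_f(X_i)$ relative to $\mu$. Its Kullback–Leibler divergence from $\mu$ is
$$I=\sum_i\langle\ell_f(X_i)\rangle_n-\log Z .$$
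Jensen's inequality gives $\mathbb E\log Z\ge0$. By symmetry, $\mathbb EI\le n\,\mathbb E\langle\ell_f(X_n)\rangle_n$.

Let $\mu'$ be the probability measure proportional to $\exp\{\sum_{i<n}\ell_f(X_i)\}\mu(df)$, and put $\Phi(u)=\log\int e^{u\ell_f(X_n)}d\mu'$. Then $\Phi'(1)=\langle\ell_f(X_n)\rangle_n$. Since $\mu'$ is independent of $X_n$, we have $\mathbb E\Phi'(0)=0$. For $0\le u\le1$,
$$\Phi''(u)\le e^{4\tau}\int\ell_f^2(X_n)\,d\mu' .$$
It follows that $\mathbb EI\le e^{4\tau}n\sigma^2$.

Let $g=\operatorname{sign}(\hat f_n-f_0)$ and $C=\{f:\int g(f-f_0)\,d\lambda\ge\delta\}$. For every sample, $\mu(C)\le e^{-t}$. The data processing inequality for the partition $\{C,C^c\}$ gives
$$t\,\Pi(C\mid X^{(n)})\le I+\log2 .$$
On $A$ we have $\|f-f_0\|_1=2P_0(1-f/f_0)_+\le2P_0|\log(f/f_0)|\le2\sigma$. Hence
$$\|\hat f_n-f_0\|_1=\Big\langle\int g(f-f_0)\,d\lambda\Big\rangle_n\le\delta+2\sigma\,\frac{I+\log2}t .$$
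Take expectations and let $t\uparrow\mathscr H$. $\square$

*Corollary 1.* Under the entropy condition, part (ii) gives $\limsup_n\mathscr R_{Ln}(A_n)/\sigma_n\le\eta$ for all $L$ and $\eta$. If the condition fails, then for some $\eta$ we have $\mathscr H(\eta\sigma_n,A_n)\lesssim n\sigma_n^2$ along a subsequence. For a large fixed $L$, part (i) gives $\mathscr R_{Ln}(A_n)\ge\eta\sigma_n/4$ eventually along that subsequence. $\square$

## Appendix C. Proof of Theorem 3

*(i) implies (ii).* We pass from one-step to $m$-step prediction, as in the theory of weak merging (Kalai and Lehrer, 1994). Let $\gamma>0$ be the gap in (i), take $l=n+m$, and integrate
$$1_A(f)\,\{\varphi(x_{n+1},\dots,x_{n+m})-P_0^m\varphi\}.$$
Under $Q_n$ the integral is at least $\gamma\,\mathbb E\Pi(A\mid X^{(n)})$. Under $Q_{n+m}$, symmetry allows $\varphi$ to be replaced by its average over at least $n/m$ disjoint blocks, so the integral is at most $\sqrt{m/n}$. By Lemma 1,
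$$\gamma\,\mathbb E\Pi(A\mid X^{(n)})\le R_n+\dots+R_{n+m-1}+\sqrt{m/n}\to0 .$$

*(ii) implies (iii).* This is immediate.

*(iii) implies (i).* Suppose that (i) fails. We construct a prior on $A$ with $R_n\to0$. If $f_0\in A$, a point mass suffices, so assume $f_0\notin A$. By the Hahn–Banach theorem, as in Kraft (1955), $f_0^{\otimes m}$ lies in the closed convex hull of $\{f^{\otimes m}:f\in A\}$ for every $m$.

Let $a_j=1/\{j(j+1)\}$. Choose successively integers $m_j>m_{j-1}$ and finitely supported probability measures $\mu_j$ on $A$, with marginals $p_{j,n}=\int f^{\otimes n}d\mu_j$, as follows. First take $m_j$ so large that
$$\mathbb E\Big\{(j+1)\sum_{i<j}a_i\,\frac{p_{i,n}}{f_0^{\otimes n}}\Big\}^{1/2}\le\frac1j\qquad\text{for all }n\ge m_j. \tag{4}$$
This is possible because only finitely many densities are involved, each with Hellinger affinity to $f_0$ less than one. Then take $\mu_j$ with $\|p_{j,m_j}-f_0^{\otimes m_j}\|_1\le1/j$. By marginalization, the same bound holds at all smaller sample sizes.

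Set $\Pi=\sum_ja_j\mu_j$. For $m_j\le n<m_{j+1}$, let $q_n$ and $q_{n+1}$ be the marginals of the normalized tail $(j+1)\sum_{i>j}a_i\mu_i$. They are within $1/j$ of $f_0^{\otimes n}$ and $f_0^{\otimes(n+1)}$ respectively. They are also positive almost surely, since $P_0^n(p_{i,n}=0)\le1/i$ for all large $i$. The Bayes' estimator $\tilde f=q_{n+1}/q_n$ of the tail satisfies
$$\mathbb E\|\tilde f-f_0\|_1\le\|q_{n+1}-q_n\otimes f_0\|_1+2\|q_n-f_0^{\otimes n}\|_1\le4/j .$$

The posterior probability of the first $j$ components is at most $(j+1)\sum_{i\le j}a_ip_{i,n}/q_n$. Divide numerator and denominator by $f_0^{\otimes n}$. The denominator tends to one in probability. The terms with $i<j$ are controlled by (4), and the term $i=j$ has mean at most $1/j$. This posterior probability therefore tends to zero in probability, and $R_n\to0$. $\square$

## Appendix D. The posterior for a given number of bins

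Throughout, $f_0\in\mathscr S_r$, $a=\alpha([0,1])$, and $\langle\cdot\rangle_{n,k}$ is the posterior average given $k$.

*Approximation.* There is an interval on which $|f_0^{(r)}|$ is bounded away from zero. The knots of $f\in\mathscr F_k$ cut it into at most $k+1$ pieces, on each of which $f$ is a polynomial of degree less than $r$. On a piece of length $\ell$, the $r$th difference of $f_0-f$ with step $\ell/(r+1)$ has modulus $\gtrsim\ell^r$. Integrating it shows that the piece contributes $\gtrsim\ell^{r+1}$ to $\|f_0-f\|_1$. By convexity of $\ell\mapsto\ell^{r+1}$,
$$d_k:=\inf_{f\in\mathscr F_k}\|f-f_0\|_1\gtrsim k^{-r}\qquad(k\ge1). \tag{5}$$

Let $\{y\}$ denote the fractional part and $\mathrm B(y)=y^2-y+\frac16$. Define
$$\psi(y)=\tfrac12-\{y\}\quad(r=1),\qquad\psi(y)=-\tfrac12\mathrm B(\{y+\tfrac12\})\quad(r=2),$$
and $b_k(x)=k^{-r}f_0^{(r)}(x)\psi(kx)$. Let $f_k^\circ=\sum_ju_j^\circ T_j$, where
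$$ku_j^\circ=f_0(c_j)-(r-1)\frac{f_0^{(r)}(c_j)}{12k^2}.$$
Taylor's formula gives
$$\|f_k^\circ-f_0-b_k\|_\infty\lesssim k^{-r-1}. \tag{6}$$
When $r=2$, the end cells are covered by reflecting $f_0$ at 0 and 1. The reflection has a Lipschitz second derivative because $f_0'(0)=f_0'(1)=0$. The flat end of the polygon is then the linear interpolant between $-c_1$ and $c_1$, and similarly at 1.

We have $\int\psi(kx)T_j(x)\,dx=0$ for all $j$. For $r=2$, this holds because $\mathrm B$ is orthogonal to affine functions on $[0,1]$ and integrates to zero on each half. Since $f_0^{(r)}$ and $f_0^{(r)}/f_0$ are Lipschitz, (6) gives, for large $k$,
$$\Big|\int f_k^\circ-1\Big|+\max_j\Big|\int(f_0/f_k^\circ-1)T_j\Big|\lesssim k^{-r-1}. \tag{7}$$

Put $\delta_k=\sqrt{k/n}+k^{-r-1}$, and note that $\log n\lesssim n\delta_k^2$ uniformly in $k$. Let $M_k$ be the prior mean, given $k$, of $\prod_i(f/f_0)(X_i)$.

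**Lemma 2.** *There are $k_0$ and events $\Omega_n$, not depending on $\rho$, with $P_0^n(\Omega_n^c)\lesssim1/n$ and the following property. For large $n$, on $\Omega_n$ and for all $k_0\le k\le n^{2/3}$,*
$$\langle h^2(f,f_k^\circ)\rangle_{n,k}\lesssim\delta_k^2,\qquad-\log M_k\asymp nk^{-2r}+k\log n .$$

By (6), it follows that on $\Omega_n$
$$\langle\|f-f_0-b_k\|_1\rangle_{n,k}\lesssim\delta_k\qquad(1\le k\le n^{2/3}), \tag{8}$$
the case $k<k_0$ being trivial.

*Proof.* Take $k_0$ large enough that $u_j^\circ\asymp1/k$ and $\alpha_j\le1$. It will be enlarged below.

*Step 1: removing the constraint on the weights.* On $(0,\infty)^k$, with $|u|=\sum_ju_j$, consider the measure
$$e^{n-n|u|}\prod_i\frac{f_u}{f_0}(X_i)\prod_j\frac{u_j^{\alpha_j-1}}{\Gamma(\alpha_j)}\,du. \tag{9}$$
Write $u=|u|w$. After normalization, $w$ has the posterior law given $k$. The total mass is
$$M_k\,\frac{e^n\Gamma(n+a)}{\Gamma(a)\,n^{n+a}}\asymp n^{-1/2}M_k .$$

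Substitute $u_j=u_j^\circ(1+t_j)$. The functions $\phi_j=u_j^\circ T_j/f_k^\circ$ sum to one. Set
$$v_t=\sum_jt_j\phi_j,\qquad s_j=\sum_i\phi_j(X_i)-nu_j^\circ,\qquad\chi(v)=v-\log(1+v),$$
$$\Lambda=\sum_i\log(f_k^\circ/f_0)(X_i)-n\Big(\int f_k^\circ-1\Big).$$
The mass of (9) is $e^\Lambda Z\prod_j\{(u_j^\circ)^{\alpha_j}/\Gamma(\alpha_j)\}$, where
$$Z=\int_{(-1,\infty)^k}\exp\Big\{s\cdot t-\sum_i\chi(v_t(X_i))\Big\}\prod_j(1+t_j)^{\alpha_j-1}dt .$$

*Step 2: the event $\Omega_n$.* Write $N=n/k\ge n^{1/3}$. On $\Omega_n$ we require every subinterval of $[0,1]$ of length $\ell\ge n^{-3/4}$ to contain $\gtrsim n\ell$ observations. We also require, for every $k$ in the stated range,
$$\max_j|s_j-\mathbb Es_j|\lesssim\sqrt{N\log n},\qquad\|s-\mathbb Es\|_2\lesssim\sqrt n+\sqrt{N\log n},\qquad|\Lambda-\mathbb E\Lambda|\lesssim k^{-r}\sqrt{n\log n}.$$
Apart from the Euclidean bound, these hold with probability $1-O(1/n)$ by the Bernstein and Hoeffding inequalities and a union bound.

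For the Euclidean bound we use Talagrand's inequality (Bousquet, 2002). If $W$ is the supremum of $\sum_i\{v(X_i)-P_0v\}$ over a countable class with $|v|\le1$ and $P_0v^2\le\varsigma^2$, then
$$P(W>2\mathbb EW+C\varsigma\sqrt{nx}+Cx)\le e^{-x}$$
with $C$ universal. Apply it to the $v_t$ with $t$ in a dense subset of the unit ball. Then $W=\|s-\mathbb Es\|_2$, $\mathbb EW\le\sqrt n$ and $\varsigma^2\lesssim1/k$, and we take $x=2\log n$.

By (7), $|\mathbb Es_j|\lesssim Nk^{-r-1}$. Hence on $\Omega_n$ we have $\|s\|_2^2/N\lesssim n\delta_k^2$, and $\max_j|s_j|/N$ is as small as we wish when $k_0$ and $n$ are large.

*Step 3: bounds on $Z$.* Let $q(t)=\min(t^2,|t|)$, so that $\chi\ge q/4$. For some $\kappa>0$,
$$\sum_i\chi(v_t(X_i))\ge2\kappa N\sum_jq(t_j). \tag{10}$$
For $r=1$, this follows from the bin counts. For $r=2$, take the fifth of $[c_j,c_{j+1}]$ next to the node with the larger $|t|$. For large $k_0$, the function $\phi$ of that node is at least $3/4$ there. Thus $|v_t|\ge\frac12\max(|t_j|,|t_{j+1}|)$ on an interval containing $\gtrsim N$ observations, and summing over $j$ gives (10).

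Enlarge $k_0$ so that $|s_j|\le\kappa N/4$. Then
$$\int_{-1}^\infty e^{s_jt-\kappa Nq(t)}(1+t)^{\alpha_j-1}dt\lesssim N^{-1/2}e^{s_j^2/(4\kappa N)} .$$
Indeed, the part $|t|\le1/2$ is bounded by twice a Gaussian integral. Elsewhere the exponent is at most $-\kappa N|t|/4$, which contributes $O(\alpha_j^{-1}e^{-\kappa N/8})=o(N^{-1/2})$.

Let $Z'$ be the integral $Z$ with the extra factor $\exp\{\kappa N\sum_jq(t_j)\}$. The last two displays bound $Z'$ from above. For a lower bound on $Z$, restrict to the cube $|t_j|\le N^{-1/2}$. There $\sum_i\chi(v_t(X_i))\le k$ and $(1+t_j)^{\alpha_j-1}\ge1/2$, while the mean of $e^{s\cdot t}$ over the cube is at least one. Therefore
$$e^{-k}N^{-k/2}\le Z\le Z'\le e^{Cn\delta_k^2}N^{-k/2}. \tag{11}$$

*Step 4: conclusions.* By Jensen's inequality and (11), the mean of $k^{-1}\sum_jq(t_j)$ under the normalized measure (9) is $O(\delta_k^2)$. Moreover,
$$h^2(f_u,f_k^\circ)\le\sum_j\big(\sqrt{u_j}-\sqrt{u_j^\circ}\big)^2\lesssim k^{-1}\sum_jq(t_j),$$
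and, by (7),
$$h(f_w,f_u)=\big||u|^{1/2}-1\big|\le h(f_u,f_k^\circ)+O(k^{-r-1}).$$
This proves the first assertion.

Next, $-\mathbb E\Lambda=nP_0\chi(f_k^\circ/f_0-1)\asymp nk^{-2r}$, by (6) and because $k^r\|b_k\|_2\to\|\psi\|_2\|f_0^{(r)}\|_2>0$. Since $\alpha_j\asymp1/k$, the logarithm of $\prod_j\{(u_j^\circ)^{\alpha_j}/\Gamma(\alpha_j)\}$ is $-k\log k+O(k)$. Thus
$$-\log M_k=-\mathbb E\Lambda+\tfrac k2\log(nk)+O\big(n\delta_k^2+k^{-r}\sqrt{n\log n}\big).$$
The remainder is $O(1/\log n+k^{-1/2})$ times $nk^{-2r}+k\log n$. Enlarging $k_0$ once more proves the second assertion. $\square$

## Appendix E. Proof of Theorem 4

*Part (i).* Let $\zeta_n=n^{-r/(2r+1)}$ and $K=\lceil n^{1/(2r+1)}\rceil$. Suppose that $R_n=o(\zeta_n)$ along a subsequence, for some priors $\rho_n$. We show that the posterior must use more than $K$ bins, and that its mean then retains too much sampling noise.

Theorem 1 with $C_k=\mathscr F_k$, together with (5), gives
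$$\mathbb E\sum_{k\le K}\pi_kk^{-r}=o(\zeta_n).$$
Hence $\sum_{k\le K}\pi_k\to0$ in probability. By (8), $\|\hat f_{n,k}-f_0\|_1\lesssim k^{-r}$ on $\Omega_n$ for $k\le K$. The posterior mean $\tilde f$ given $k>K$ therefore satisfies
$$\|\tilde f-f_0\|_1=o_P(\zeta_n). \tag{12}$$

Let $\hat F_{n,k}$ be the distribution function of $\hat f_{n,k}$, and $F_n$ the empirical one. We claim that
$$\sup_{k>K}\|\hat F_{n,k}-F_n\|_1=O_P\big((nK)^{-1/2}\big). \tag{13}$$

Allocate each observation to a component $T_j$. Given the allocations, $w$ is Dirichlet, so
$$(n+a)\langle w_j\rangle_{n,k}=\alpha_j+\sum_i\langle w_jT_j(X_i)/f_w(X_i)\rangle_{n,k}.$$
Fix $y$, and define
$$\gamma_j=\int_0^yT_j,\qquad G=\sum_j\gamma_jw_jT_j/f_w,\qquad U=G-1_{[0,y]}.$$
Multiplying the previous identity by $\gamma_j$ and summing gives
$$|\hat F_{n,k}(y)-F_n(y)-\langle\mathbb P_nU\rangle_{n,k}|\le a/n .$$

We have $|U|\le1$ and $\int Uf_w=0$, and $U$ vanishes outside $[y-2/k,y+2/k]$. The function $G$ is non-increasing. Indeed, the $\gamma_j$ are non-increasing and, for $r=2$, $G$ passes monotonically from $\gamma_j$ to $\gamma_{j+1}$ on $[c_j,c_{j+1}]$. The upper level sets of $U^+$ and $U^-$ are therefore intervals.

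Let $\omega(y)$ be the supremum of $|(\mathbb P_n-P_0)(J)|$ over intervals $J\subset[y-2/K,y+2/K]$. For $k>K$ we obtain
$$|\mathbb P_nU|\le2\omega(y)+\int_{|x-y|\le2/k}|f_w-f_0| .$$
Integration over $y$ yields
$$\|\hat F_{n,k}-F_n\|_1\le\frac an+2\int_0^1\omega(y)\,dy+\frac4k\langle\|f-f_0\|_1\rangle_{n,k}.$$

Conditioning on the number of observations in the window and applying the Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\omega(y)\lesssim(nK)^{-1/2}$. For $K<k\le n^{2/3}$, the last term is $O((nk)^{-1/2})$ on $\Omega_n$, by (8). For larger $k$ it is at most $8n^{-2/3}\lesssim(nK)^{-1/2}$. This proves (13).

Now take $\ell=L/K$ for a constant $L$, and put
$$Y=\int_0^{1-\ell}|(\mathbb P_n-P_0)(y,y+\ell]|\,dy\le2\sup_{k>K}\|\hat F_{n,k}-F_n\|_1+\ell\,\|\tilde f-f_0\|_1 .$$
Since $\zeta_n/K\asymp(nK)^{-1/2}$, (12) and (13) bound $\sqrt{nK}\,Y$ by a tight sequence not depending on $L$, plus $o_P(1)$.

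On the other hand, binomial moments give $\mathbb EY\gtrsim\sqrt{\ell/n}$ and $\mathbb EY^2\lesssim\ell/n$. By the Paley–Zygmund inequality, there is $c>0$, not depending on $L$, such that $P(\sqrt{nK}\,Y\ge c\sqrt L)\ge c$ for large $n$. For large $L$ this is a contradiction.

*Part (ii).* Put $k_n=(n/\log n)^{1/(2r+1)}$, $\epsilon_n=k_n^{-r}$ and $\mathscr K_n=[k_n/L,Lk_n]$. We first show that, for a large constant $L$,
$$\mathbb E\,\Pi(k\notin\mathscr K_n\mid X^{(n)})\lesssim1/n. \tag{14}$$
By Lemma 2 at $k=\lceil k_n\rceil$, on $\Omega_n$ the denominator $\sum_k\rho(k)M_k$ is at least $e^{-Ck_n\log n}$. For the numerator there are three ranges.

- If $k_0\le k\le n^{2/3}$ and $k\notin\mathscr K_n$, Lemma 2 gives $M_k\le e^{-cLk_n\log n}$ on $\Omega_n$.
- Since $\mathbb EM_k=1$, the sum of $\rho(k)M_k$ over $k>n^{2/3}$ has mean $O(e^{-\beta_2n^{2/3}})$.
- If $k<k_0$, take $g_k$ from (3) and $\varphi_k=1\{(\mathbb P_n-P_0)g_k>d_k/2\}$. Hoeffding's inequality bounds both $\mathbb E\varphi_k$ and $\mathbb E(1-\varphi_k)M_k$ by $e^{-nd_k^2/8}$.

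These bounds prove (14).

On $\mathscr K_n$ we have $\delta_k=o(\epsilon_n)$ uniformly. Lemma 2, (6) and (14) give $S_n\lesssim\epsilon_n^2$. Since $D_n\le2S_n^{1/2}$, this and (5) yield $D_n\asymp\epsilon_n$.

Fix $\eta>0$, and apply Theorem 1 to the sets
$$C_k=\{f\in\mathscr F:\|f-f_0-b_k\|_1\le\eta\epsilon_n\},\qquad k\in\mathscr K_n .$$
On their union, $d(f)\ge\|f-f_0\|_1-2\eta\epsilon_n$. By (8) and (14), the expected posterior mass of the complement tends to zero. By the Cauchy–Schwarz inequality, the complement contributes $o(\epsilon_n)$ to $D_n$. Hence
$$D_n\le R_n+10S_n+O\big(\sqrt{\log n/n}\big)+2\eta\epsilon_n+o(\epsilon_n)=R_n+2\eta\epsilon_n+o(\epsilon_n).$$
As $R_n\le D_n$ and $\eta$ is arbitrary, $R_n/D_n\to1$. $\square$

## Appendix F. Proofs of Propositions 1 and 2

*Proposition 1.* By (8), the risk is at most
$$\Big\|\sum_k\rho_K(k)b_k\Big\|_1+O\big(\sqrt{K/n}+K^{-3}\big).$$
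Let $\theta_k=(K-|k-2K|)_+$. The normalizing constant $\sum_kk^2\theta_k$ is at least $K^4$. By Fejér's identity, for every integer $m\ne0$,
$$\int_0^1\Big|\sum_k\theta_ke^{2\pi imkx}\Big|\,dx=\int_0^1\Big|\sum_{j=0}^{K-1}e^{2\pi imjx}\Big|^2dx=K .$$
For $r=2$, the Fourier coefficients of $\psi$ satisfy $\hat\psi(0)=0$ and $|\hat\psi(m)|=(2\pi m)^{-2}$ for $m\neq0$. Therefore
$$\Big\|\sum_k\rho_K(k)b_k\Big\|_1\le\|f_0''\|_\infty K^{-3}\sum_{m\ne0}|\hat\psi(m)|\lesssim K^{-3}.$$
The choice $K=\lceil n^{1/7}\rceil$ completes the proof. $\square$

*Proposition 2.* The lower bound follows from (1) and (5).

For the upper bound, let $A$ consist of the densities $f_k^*=f_k^\circ/\int f_k^\circ$ with $K/2\le k\le K$. By (6) and (7), $\|f_k^*-f_0-b_k\|_\infty\lesssim K^{-r-1}$. For large $K$, condition (2) therefore holds with $\tau=1$ and $\sigma\lesssim K^{-r}$.

Fix $\eta>0$. By (3), a closed convex set at distance at least $\eta K^{-r}$ lies in a half-space $\{f:\int g(f-f_0)\ge\eta K^{-r}\}$ with $|g|\le1$. Put $G=gf_0^{(r)}$. If $f_k^*$ lies in this half-space and $K$ is large, then $\int G(x)\psi(kx)\,dx\ge\eta/8$. Approximating $\psi$ in $L^2$ by a Fourier sum of degree $J$, depending only on $\eta$ and $f_0$, we get
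$$\sum_{0<|m|\le J}|\hat\psi(m)|\,|\hat G(mk)|\ge\eta/16 .$$

For each $m\ne0$, Bessel's inequality gives $\sum_k|\hat G(mk)|^2\le\|f_0^{(r)}\|_2^2$. The number of such $k$ is thus bounded by a constant depending only on $\eta$ and $f_0$. The uniform distribution on the indices shows that $\mathscr H(\eta K^{-r},A)\ge\log K-C_\eta$. By Theorem 2(ii),
$$K^r\mathscr R_n(A_K)\le\eta+C\,\frac{nK^{-2r}+1}{\log K-C_\eta}\to\eta .$$
Since $\eta$ is arbitrary, the assertion follows. $\square$
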